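# A Potential-Function Proof for Learning-Rate-Free Stochastic Optimization over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodd, Sharrock and Nemeth proved a high probability bound on the optimality gap of Riemannian Distance over Gradients (RDoG), a stochastic gradient method with no learning rate. We give a short, self-contained proof of their theorem. It rests on a potential that can increase in one step only by the gradient noise. After rescaling, the positive part of this potential is controlled by an elementary supermartingale. The proof needs no regret bound, no concentration inequality for weighted sums and no triangle comparison theorem. It keeps the original hypotheses, the uniformity in time and the iterated logarithm, and it gives explicit constants. It also covers the weighted method RDoWG and the stability of its tamed variant.

## 1 Introduction

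Let $f$ be a geodesically convex function on a Riemannian manifold $\mathcal M$, and suppose that

$$\min_{x\in\mathcal M} f(x) \tag{1}$$

must be solved from stochastic subgradients. Riemannian stochastic gradient descent (Bonnabel, 2013) does this efficiently when its step size is matched to the distance from a minimizer (Zhang & Sra, 2016). That distance is rarely known. Dodd, Sharrock and Nemeth (2024), henceforth DSN, replace it by the largest distance yet reached from the initial point. Their main guarantee (DSN, Theorem 3.6) bounds the optimality gap of the resulting method, RDoG, at all times simultaneously.

Their proof follows the Euclidean analysis of Ivgi et al. (2023) and splits the gap into a weighted regret and a weighted noise sum. The regret is bounded using the triangle comparison inequality of Zhang & Sra (2016), summation by parts and an AdaGrad summation lemma. The noise is harder, because its weights are random and growing. For this term they import an inequality that holds simultaneously for all nondecreasing weight sequences (Ivgi et al., 2023, Lemma 7). That inequality rests in turn on a second summation lemma and on the time-uniform empirical Bernstein bound of Howard et al. (2021).

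**Contributions:** We replace this chain by two short lemmas.

1. A potential $\Phi_t$, built from the gap of the averaged iterate and the distance to the minimizer, satisfies $\Phi_{t+1}\le\Phi_t+\text{noise}_t$ (Lemma B.1).
2. A nonnegative process with $U_0=0$ and $U_{t+1}\le|U_t+\text{bounded noise}|$ obeys an iterated-logarithm bound (Lemma A.1).

To connect them, we divide the positive part of $\Phi_t$ by the current scale of the noise. When that scale grows, the quotient only moves towards zero, which the second lemma allows. The random weights therefore need no separate treatment.

The only geometric input is a classical Taylor bound for the squared distance, whose proof we include. Beyond basic facts, we use only the variation formulas for energy and Ville's inequality without proof.

## 2 Preliminaries

### 2.1 Riemannian Geometry

**Notation.** The manifold $\mathcal M$ is connected, with distance $d$, and its exponential map is defined on every tangent space. Any two points are then joined by a minimizing geodesic. We write $\exp_x^{-1}(y)$ for a shortest vector $u$ with $\exp_x(u)=y$, chosen measurably if there are several. Thus $\|\exp_x^{-1}(y)\|=d(x,y)$. We omit base points from norms and inner products.

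**Curvature function.** For a lower bound $\kappa$ on the sectional curvature, put

$$\zeta_\kappa(r)=\sqrt{|\kappa|}\,r\coth\big(\sqrt{|\kappa|}\,r\big)$$

if $\kappa<0$ and $r>0$, and $\zeta_\kappa(r)=1$ otherwise. Then

$$\zeta_\kappa\ge1,\qquad \zeta_\kappa(r)\text{ is nondecreasing},\qquad \zeta_\kappa(r)/r\text{ is nonincreasing}. \tag{2}$$

In particular, $r/\sqrt{\zeta_\kappa(r)}$ is nondecreasing and at most $r$.

**Distance bound.** The following is the integrated form of the usual Hessian bound for the squared distance.

**Lemma 2.1.** *Let $\mathcal M$ have sectional curvature at least $\kappa$. For $x,p\in\mathcal M$ and a tangent vector $v$ at $x$,*

$$d(\exp_x(v),p)^2\le d(x,p)^2-2\langle v,\exp_x^{-1}(p)\rangle+\zeta_\kappa\big(d(x,p)+\|v\|\big)\|v\|^2 .$$

*Proof.* See Appendix A.1. ∎

### 2.2 Function Classes

**Geodesic convexity.** We call $f$ geodesically convex if it is convex along geodesics. A tangent vector $g$ at $x$ is a subgradient if $f(y)\ge f(x)+\langle g,\exp_x^{-1}(y)\rangle$ for every $y$.

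## 3 Algorithms and Theory

Our hypotheses on problem (1) are those of DSN.

**Assumption 3.1** (Geodesic convexity). The function $f$ is geodesically convex and has a minimizer $x_\star$.

**Assumption 3.2** (Lower bounded sectional curvature). Every sectional curvature of $\mathcal M$ is at least $\kappa>-\infty$.

From a fixed point $x_0$, each method below iterates

$$x_{t+1}=\exp_{x_t}(-\eta_tg_t),$$

where $g_t$ is the oracle's answer at $x_t$. Let $\mathcal F_t=\sigma(g_0,\dots,g_{t-1})$. The oracle is unbiased: $\operatorname{grad}f(x_t):=\mathbb E[g_t\mid\mathcal F_t]$ is a subgradient at $x_t$.

**Assumption 3.3** (Locally bounded stochastic gradients). For a continuous function $\ell:\mathcal M\to\mathbb R_+$, we have $\|g_t\|\le\ell(x_t)$ almost surely.

Fix an initial distance estimate $\epsilon>0$. We write $\log_+z=1+\log z$, $z^+=\max(z,0)$, and

$$d_t=d(x_t,x_\star),\qquad \bar r_t=\max\Big(\epsilon,\max_{s\le t}d(x_s,x_0)\Big),\qquad w_t=\frac{\bar r_t}{\sqrt{\zeta_\kappa(\bar r_t)}},$$

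$$G_t=\sum_{s=0}^t\|g_s\|^2,\qquad \bar\ell_t=\max_{s\le t}\ell(x_s),\qquad \theta_{t,\delta}=\log\frac{60\log(6t)}{\delta}.$$

Empty sums are zero. Note that $\theta_{t,\delta}>4$ for $t\ge1$ and $\delta\in(0,1)$.

### 3.1 Riemannian Distance Over Gradients

**Learning-rate-free schedule.** RDoG takes $\eta_t=w_t/\sqrt{G_t}$, and does not move while $G_t=0$. It outputs the running geodesic average

$$\tilde x_0=x_0,\qquad \tilde x_{t+1}=\exp_{\tilde x_t}\Big(\frac{w_t}{W_{t+1}}\exp_{\tilde x_t}^{-1}(x_t)\Big),\qquad W_t=\sum_{s=0}^{t-1}w_s. \tag{3}$$

**Optimality gap bounds.** The main theorem is as follows.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold, and fix $\delta\in(0,1)$, $L>0$ and $T\ge1$. With probability at least $1-\delta-\mathbb P(\bar\ell_T>L)$, RDoG satisfies, simultaneously for all $1\le t\le T$,*

$$f(\tilde x_t)-f(x_\star)\le\frac{(d_0+\bar r_t)\Big(4\sqrt{\zeta_\kappa(\bar r_t)G_{t-1}}+5\sqrt{\theta_{t,\delta}G_{t-1}+\theta_{t,\delta}^2L^2}\Big)}{\sum_{s=0}^{t-1}w_s/w_t}. \tag{4}$$

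*Proof.* See Appendix B.2. ∎

By (2) and the Cauchy–Schwarz inequality, the numerator of (4) is at most

$$7\,(d_0+\bar r_t)\sqrt{\zeta_\kappa(d_0+\bar r_t)}\,\sqrt{G_{t-1}+\theta_{t,\delta}G_{t-1}+\theta_{t,\delta}^2L^2}.$$

This gives Theorem 3.6 of DSN, with implied constant $7$. The rate for bounded iterates follows from it.

**Corollary 3.5.** *Let Assumptions 3.1–3.3 hold and $D\ge\max(d_0,\epsilon)$. Let $L_D>0$ bound $\ell$ on the closed ball of radius $D$ about $x_0$, and let $\tau$ maximize the denominator of (4) over $1\le t\le T$. With probability at least $1-\delta-\mathbb P(\bar r_T>D)$,*

$$f(\tilde x_\tau)-f(x_\star)=O\left(\frac{D\sqrt{\zeta_\kappa(D)}\sqrt{\theta_{\tau,\delta}G_{\tau-1}+\theta_{\tau,\delta}^2L_D^2}}{T}\,\log_+\frac{D\sqrt{\zeta_\kappa(\epsilon)}}{\epsilon\sqrt{\zeta_\kappa(D)}}\right).$$

*Proof.* See Appendix B.3. ∎

### 3.2 Riemannian Distance Over Weighted Gradients

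The next two results reuse the same lemmas and are not needed for Theorem 3.4. We take the step sizes that DSN analyze in their Appendix E. The pseudocode in their main text is normalized differently.

**Weighted schedule.** RDoWG takes

$$\eta_t=\frac{w_t^2}{\sqrt{v_t}},\qquad v_t=\sum_{s=0}^tw_s^2\|g_s\|^2,$$

and averages as in (3) with weights $w_t^2$. Its guarantee (DSN, Theorem 3.12) takes the following explicit form.

**Theorem 3.6.** *Theorem 3.4 and Corollary 3.5 hold for RDoWG, with the denominator of (4) replaced by $\sum_{s=0}^{t-1}w_s^2/w_t^2$.*

*Proof.* See Appendix C.1. ∎

**Stability analysis.** Put $c_t=w_t^2\bar\ell_t^{\,2}$, with $c_0>0$. The tamed method T-RDoWG takes

$$\eta_t=\frac{w_t^2}{\sqrt{v_t'}},\qquad v_t'=8^4\theta_{T,\delta}^2\log_+^2\Big(\frac{(t+1)c_t}{c_0}\Big)(v_{t-1}+16c_t).$$

We recover its stability theorem (DSN, Theorem 3.16).

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold and $\epsilon\le3d_0$. With probability at least $1-\delta$, T-RDoWG satisfies $\bar r_t\le3d_0$ for every $t$.*

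*Proof.* See Appendix C.2. ∎

## 4 Related Work

**Riemannian optimization.** The algorithms above, and the guarantees in their $O(\cdot)$ form, are due to DSN. Theirs is the only earlier proof of the RDoG theorem that we know. The inequality of Zhang & Sra (2016) that they use is sharper than Lemma 2.1, since it evaluates $\zeta_\kappa$ at $d(x,p)$. Its proof goes through Toponogov's theorem and hyperbolic trigonometry. The weaker bound suffices because an RDoG step has length at most $\bar r_t$. Hessian bounds for the squared distance are standard in optimization (Alimisis et al., 2020; Lezcano-Casado, 2022). The use of touching functions at the cut locus goes back to Calabi (1958).

**Learning-rate-free Euclidean optimization.** DoG is due to Ivgi et al. (2023) and DoWG to Khaled et al. (2023). The idea of factoring a difference of squared distances, which gives (7) below, comes from Carmon & Hinder (2022) and Ivgi et al. (2023). Moshtaghifar et al. (2025) apply it to $d_0^2-d_t^2$, as we do, for a deterministic dual averaging method. The estimate in Appendix B.3 is a variant of Ivgi et al. (2023, Lemma 3) and Liu & Zhou (2023, Lemma 30). Bansal & Gupta (2019) survey potential-function proofs for gradient methods.

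**Time-uniform concentration.** The devices in Lemma A.1 are known. The inequality $e^{z-z^2}\le1+z$ appears in Cesa-Bianchi et al. (2007), and a sharper form (Fan et al., 2015) underlies the bound of Howard et al. (2021). Supermartingales built from $\cosh$ are due to Pinelis (1994), and Martinez-Taboada & Ramdas (2024) combine them with observed squared increments. Combining exponential supermartingales to obtain an iterated logarithm goes back to Darling & Robbins (1967); see Orabona (2026) for a derivation by betting. Our contribution is the potential (8), together with the observation that these devices apply directly to its rescaled positive part.

## 5 Discussion

The proof uses two properties of the weight $w_t$. It is nondecreasing and known before $g_t$ is drawn, which permits the rescaling. It also satisfies $w_t^2\zeta_\kappa(\bar r_t)=\bar r_t^2$, which cancels the curvature in the first step of the argument. Curvature returns only in the final division by $w_t$.

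We have not improved the order of the bounds. We also have not revisited the rate of the tamed method, or the smooth-case results of DSN, which use a different oracle assumption.

## References

Alimisis, F., Orvieto, A., Bécigneul, G., and Lucchi, A. A continuous-time perspective for modeling acceleration in Riemannian optimization. *AISTATS*, 2020.

Bansal, N. and Gupta, A. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019.

Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58, 2013.

Calabi, E. An extension of E. Hopf's maximum principle with an application to Riemannian geometry. *Duke Mathematical Journal*, 25, 1958.

Carmon, Y. and Hinder, O. Making SGD parameter-free. *COLT*, 2022.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

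Darling, D. A. and Robbins, H. Iterated logarithm inequalities. *Proceedings of the National Academy of Sciences*, 57, 1967.

do Carmo, M. P. *Riemannian Geometry*. Birkhäuser, 1992.

Dodd, D., Sharrock, L., and Nemeth, C. Learning-rate-free stochastic optimization over Riemannian manifolds. *ICML*, 2024. arXiv:2406.02296.

Fan, X., Grama, I., and Liu, Q. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20, 2015.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49, 2021.

Ivgi, M., Hinder, O., and Carmon, Y. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023. arXiv:2302.12022.

Khaled, A., Mishchenko, K., and Jin, C. DoWG unleashed: An efficient universal parameter-free gradient descent method. *NeurIPS*, 2023.

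Lezcano-Casado, M. Geometric optimisation on manifolds with applications to deep learning. arXiv:2203.04794, 2022.

Liu, Z. and Zhou, Z. Stochastic nonsmooth convex optimization with heavy-tailed noises. arXiv:2303.12277, 2023.

Martinez-Taboada, D. and Ramdas, A. Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060, 2024.

Moshtaghifar, M., Rodomanov, A., Vankov, D., and Stich, S. U. DADA: Dual averaging with distance adaptation. arXiv:2501.10258, 2025.

Orabona, F. From betting to empirical Bernstein LIL. arXiv:2605.22124, 2026.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016.

## A Useful Results

### A.1 Distance Bound for Manifolds

We use the first and second variation formulas (do Carmo, 1992, Chapter 9). Let $J$ be a vector field along a geodesic $\gamma:[0,1]\to\mathcal M$, and let $E(z)$ be the integral of the squared speed of the curve $y\mapsto\exp_{\gamma(y)}(zJ(y))$. Then

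$$E'(0)=2\langle J,\gamma'\rangle\Big|_0^1,\qquad E''(0)=2\int_0^1\Big(\|J'\|^2-\sec(J,\gamma')\,\|J\wedge\gamma'\|^2\Big)\,dy,$$

where $\sec$ denotes sectional curvature.

*Proof of Lemma 2.1.* Put

$$K=\zeta_\kappa\big(d(x,p)+\|v\|\big)\|v\|^2,\qquad \sigma(s)=\exp_x(sv),\qquad \psi(s)=d(\sigma(s),p)^2-Ks^2.$$

We show that $\psi$ is concave on $[0,1]$. Fix $s\in[0,1]$ and a minimizing geodesic $\gamma$ from $p$ to $\sigma(s)$. Its length $r$ is at most $d(x,p)+\|v\|$. Let $\alpha=r\sqrt{(-\kappa)^+}$ and $\varphi(y)=\sinh(\alpha y)/\sinh\alpha$, with $\varphi(y)=y$ if $\alpha=0$. Take $J$ to be $\varphi$ times the parallel field along $\gamma$ that ends at $\sigma'(s)$.

The varied curve joins $p$ to $\sigma(s+z)$, so $d(\sigma(s+z),p)^2\le E(z)$, with equality at $z=0$. Since $\varphi''=\alpha^2\varphi$,

$$E''(0)\le2\|v\|^2\int_0^1(\varphi'^2+\alpha^2\varphi^2)\,dy=2\|v\|^2\varphi'(1)=2\|v\|^2\zeta_\kappa(r)\le2K.$$

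Thus at every point, $\psi$ is touched from above by a smooth function whose second derivative there is nonpositive. If $\psi$ were not concave, subtracting an affine function and a small positive multiple of $s^2$ would produce an interior minimum. The touching function, modified in the same way, would have a local minimum with negative second derivative, which is impossible.

At $s=0$, choose $\gamma$ with $\gamma'(1)=-\exp_x^{-1}(p)$. Concavity gives

$$\psi(1)-\psi(0)\le\psi'(0+)\le E'(0)=-2\langle v,\exp_x^{-1}(p)\rangle. \qquad ∎$$

### A.2 Martingale Concentration Bound

Ville's inequality (Ville, 1939) says that a nonnegative supermartingale $(Z_t)$ satisfies $\mathbb P(\exists t:Z_t\ge a)\le\mathbb E[Z_0]/a$ for every $a>0$.

**Lemma A.1.** *Let $U_t\ge0$ be $\mathcal F_t$-measurable and let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $U_0=0$ and $|\xi_t|\le L$ for a constant $L>0$. Suppose that*

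$$U_{t+1}\le\big|U_t+\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]\big|\qquad\text{for all }t\ge0. \tag{5}$$

*Put $V_t=\sum_{s<t}\xi_s^2$ and fix $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$U_t\le5\sqrt{\theta_{t,\delta}V_t+\theta_{t,\delta}^2L^2}\qquad\text{for all }t\ge1.$$

*Proof.* By scaling, assume $L=1$. For $|z|\le\frac12$ we have $e^{z-z^2}\le1+z$, because $\log(1+z)-z+z^2$ vanishes at $0$ and its derivative $z(1+2z)/(1+z)$ has the sign of $z$. Writing $\mu_t=\mathbb E[\xi_t\mid\mathcal F_t]$, we obtain for $0<\lambda\le\frac12$

$$\mathbb E\big[e^{\pm\lambda(\xi_t-\mu_t)-\lambda^2\xi_t^2}\,\big|\,\mathcal F_t\big]\le e^{\mp\lambda\mu_t}(1\pm\lambda\mu_t)\le1.$$

By (5), $\cosh(\lambda U_{t+1})\le\frac12\sum_\pm e^{\pm\lambda U_t}e^{\pm\lambda(\xi_t-\mu_t)}$. Hence $e^{-\lambda^2V_t}\cosh(\lambda U_t)$ is a supermartingale, and so is

$$Z_t=\sum_{k\ge1}k^{-2}\,e^{-4^{-k}V_t}\cosh(2^{-k}U_t),\qquad Z_0<2.$$

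With probability at least $1-\delta$, Ville's inequality gives $Z_t\le2/\delta$ for all $t$. Keeping a single term of the series and using $\cosh z\ge e^z/2$, we get

$$U_t\le2^{-k}V_t+2^k\log(4k^2/\delta)\qquad\text{for all }t,k\ge1. \tag{6}$$

Given $t$, write $\theta=\theta_{t,\delta}$ and $q=\sqrt{1+V_t/\theta}$, and choose $k\ge1$ with $q<2^k\le2q$. Since $V_t\le t$ and $\theta>4$, we have $e^k\le4q^2\le6t$. Thus $k\le\log(6t)$ and $\log(4k^2/\delta)\le2\theta$. Now (6) gives $U_t\le V_t/q+4\theta q\le5\theta q$, which is the claim. ∎

## B RDoG Theoretical Analysis

### B.1 Overview

Write

$$u_t=\exp_{x_t}^{-1}(x_\star),\qquad D_t=d_0+\bar r_t,\qquad b_t=\bar r_tD_t,\qquad h_t=\tfrac12(d_t^2-d_0^2).$$

These quantities and $w_t$ are $\mathcal F_t$-measurable, and $w_t$, $D_t$ and $b_t$ are nondecreasing. The triangle inequality gives $|d_t-d_0|\le\bar r_t$, so

$$\|u_t\|=d_t\le D_t,\qquad |h_t|=|d_t-d_0|\,\frac{d_t+d_0}2\le b_t. \tag{7}$$

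The potential is the $\mathcal F_t$-measurable quantity

$$\Phi_t=W_t\big(f(\tilde x_t)-f(x_\star)\big)+\sqrt{G_{t-1}}\,(h_t-3b_t),\qquad \Phi_0=0. \tag{8}$$

### B.2 Non-Smooth Analysis

**Lemma B.1.** *Under Assumptions 3.1 and 3.2, RDoG satisfies*

$$\Phi_{t+1}\le\Phi_t+w_t\langle g_t-\operatorname{grad}f(x_t),u_t\rangle\qquad\text{for all }t\ge0.$$

*Proof.* We begin with the first term of (8). Convexity along the geodesic in (3), followed by the subgradient inequality at $x_t$, gives

$$W_{t+1}\big(f(\tilde x_{t+1})-f(x_\star)\big)\le W_t\big(f(\tilde x_t)-f(x_\star)\big)-w_t\langle\operatorname{grad}f(x_t),u_t\rangle. \tag{9}$$

For the second term, put $\rho_t=\eta_t\|g_t\|/w_t$, so that the step has length $\rho_tw_t$. Since $\rho_t\le1$, we have $d_t+\rho_tw_t\le2D_t$. By (2),

$$\zeta_\kappa(2D_t)\,w_t^2\le\frac{2D_t}{\bar r_t}\,\zeta_\kappa(\bar r_t)\,w_t^2=2b_t.$$

Lemma 2.1 therefore yields

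$$h_{t+1}\le h_t+\eta_t\langle g_t,u_t\rangle+b_t\rho_t^2. \tag{10}$$

Multiply by $\sqrt{G_t}$, and note that $\rho_t^2\sqrt{G_t}=(G_t-G_{t-1})/\sqrt{G_t}\le2(\sqrt{G_t}-\sqrt{G_{t-1}})$. Using $b_{t+1}\ge b_t$ and then $h_t-3b_t\le-2b_t$, we find

$$\begin{aligned}
\sqrt{G_t}\,(h_{t+1}-3b_{t+1})&\le\sqrt{G_t}\,(h_t-3b_t)+2b_t\big(\sqrt{G_t}-\sqrt{G_{t-1}}\big)+w_t\langle g_t,u_t\rangle\\
&\le\sqrt{G_{t-1}}\,(h_t-3b_t)+w_t\langle g_t,u_t\rangle.
\end{aligned} \tag{11}$$

If $G_t=0$, every term of (11) vanishes, so it holds in that case too. Adding (9) and (11) proves the lemma. ∎

*Proof of Theorem 3.4.* Set

$$U_t=\frac{\Phi_t^+}{w_tD_t},\qquad \xi_t=\frac{\langle g_t,u_t\rangle}{D_t}.$$

By (7), $|\xi_t|\le\|g_t\|$. Since $w_tD_t$ is nondecreasing, Lemma B.1 gives

$$U_{t+1}\le\frac{\Phi_{t+1}^+}{w_tD_t}\le\big(U_t+\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]\big)^+,$$

so (5) holds.

Let $N$ be the first $t$ with $\ell(x_t)>L$, or $\infty$ if there is none. As $\{t<N\}\in\mathcal F_t$, Lemma A.1 applies to $U_{\min(t,N)}$ and $\xi_t\mathbf 1_{\{t<N\}}$, with $V_t\le G_{t-1}$. With probability at least $1-\delta-\mathbb P(\bar\ell_T>L)$, its conclusion holds and $N>T$. On that event, (7) and (8) give, for all $1\le t\le T$,

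$$\begin{aligned}
W_t\big(f(\tilde x_t)-f(x_\star)\big)&\le4b_t\sqrt{G_{t-1}}+w_tD_tU_t\\
&\le w_tD_t\Big(4\sqrt{\zeta_\kappa(\bar r_t)G_{t-1}}+5\sqrt{\theta_{t,\delta}G_{t-1}+\theta_{t,\delta}^2L^2}\Big),
\end{aligned}$$

where we used $b_t=w_tD_t\sqrt{\zeta_\kappa(\bar r_t)}$. Dividing by $W_t$ gives (4). ∎

### B.3 Bounded Iterates

*Proof of Corollary 3.5.* Let $R=W_\tau/w_\tau$ and $n=\lceil R\rceil$. The first step has length at most $\epsilon$, so $w_1=w_0$ and $R\ge1$. Monotonicity of $w_t$ gives $n\le T$ and $W_n\ge Rw_0$. By the choice of $\tau$, we have $W_{t+1}=W_t+w_t\ge(1+1/R)W_t$ for $t\le T$. Hence

$$Rw_T\ge W_T\ge(1+1/R)^{T-n}Rw_0.$$

Since $\log(1+1/R)\ge1/(2R)$ and $n\le2R$, it follows that $T\le2R\log_+(w_T/w_0)$.

On the event $\bar r_T\le D$ we have $\bar\ell_T\le L_D$, $D_\tau\le2D$ and $w_T\le D/\sqrt{\zeta_\kappa(D)}$. The preceding proof shows that (4) holds on this event with $L=L_D$, outside a set of probability at most $\delta$. Substituting these bounds at $t=\tau$ proves the claim. ∎

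## C RDoWG Theoretical Analysis

### C.1 Non-Smooth Analysis

*Proof of Theorem 3.6.* An RDoWG step is an RDoG step with $w_tg_t$ in place of $g_t$, and hence $v_t$ in place of $G_t$. Inequality (11) holds for arbitrary tangent vectors $g_t$, and (9) holds for arbitrary positive weights. So the potential

$$\Psi_t=\Big(\sum_{s<t}w_s^2\Big)\big(f(\tilde x_t)-f(x_\star)\big)+\sqrt{v_{t-1}}\,(h_t-3b_t)$$

satisfies $\Psi_{t+1}\le\Psi_t+w_t^2\langle g_t-\operatorname{grad}f(x_t),u_t\rangle$. Thus $U_t=\Psi_t^+/(w_t^2D_t)$ obeys (5) with $\xi_t=\langle g_t,u_t\rangle/D_t$, and is bounded exactly as in Appendix B.2. Since $v_{t-1}\le w_t^2G_{t-1}$,

$$\Big(\sum_{s<t}w_s^2\Big)\big(f(\tilde x_t)-f(x_\star)\big)\le w_t^2D_t\Big(4\sqrt{\zeta_\kappa(\bar r_t)G_{t-1}}+U_t\Big),$$

which gives the analogue of (4). For the corollary, repeat Appendix B.3 with weights $w_t^2$ and use $\log_+(z^2)\le2\log_+z$. ∎

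### C.2 Iterate Stability Bound

*Proof of Theorem 3.7.* Write $\theta=\theta_{T,\delta}$ and again put $\rho_t=\eta_t\|g_t\|/w_t$. Then $\rho_t^2=(v_t-v_{t-1})/v_t'$, and $v_t-v_{t-1}\le c_t$ gives $\rho_t\le1/(256\theta)$. In particular (10) holds, since its proof used only $\rho_t\le1$.

For $z\in[v_{t-1},v_t]$, the number $m(z)=\max(z,c_0)$ is at most both $(t+1)c_t$ and $v_{t-1}+16c_t$. Therefore

$$\sum_{t\ge0}\rho_t^2\le\frac1{8^4\theta^2}\int_0^\infty\frac{dz}{m(z)\log_+^2(m(z)/c_0)}=\frac2{8^4\theta^2}.$$

Set $\xi_t=\eta_t\langle g_t,u_t\rangle$ and $U_t=\big(h_t-\sum_{s<t}b_s\rho_s^2\big)^+$. Here $\eta_t$ is $\mathcal F_t$-measurable, so the subgradient inequality gives $\mathbb E[\xi_t\mid\mathcal F_t]\le0$. Thus (10) implies (5).

Stop both processes, as in Appendix B.2, at the first time $N$ with $\bar r_N>3d_0$. Since $\epsilon\le3d_0$, we have $N\ge1$. For $t<N$ we have $b_t\le12d_0^2$ and $|\xi_t|\le12d_0^2\rho_t$. The hypotheses of Lemma A.1 therefore hold with $L=12d_0^2/(256\theta)$, and $V_t\le32L^2$.

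Take $k=1$ in (6) and undo the scaling by $L$. With probability at least $1-\delta$, every $t\le N$ satisfies $U_t\le(16+2\theta)L\le6\theta L$, and hence

$$h_t\le6\theta L+\frac{24d_0^2}{8^4\theta^2}<d_0^2.$$

On this event, a finite $N$ would give $d_N<2d_0$ and so $d(x_N,x_0)<3d_0$. That contradicts the definition of $N$. ∎
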